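# The $k$-edge connected subgraph problem: critical extreme points are odd cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P(G,k)$ be the relaxation of the $k$-edge connected subgraph polytope defined by the trivial and cut inequalities. We show, for every graph $G$ and every $k\ge1$, that each extreme point of rank 1 is half-integral and that its fractional edges form one odd cycle through disjoint tight sets. Consequently $P(G,k)$ is integral if and only if it contains no point of this form. Such a characterization was known for $k=2$. As an application, $P(G,k)$ is integral for every simple bipartite graph with a side of at most $2k-1$ nodes, and this bound is sharp.

*Keywords:* Polytope; Cut; $k$-Edge connected graph; Critical extreme point; Matroid

## 1. Introduction and notation

Given a graph $G=(V,E)$ with edge weights and an integer $k\ge1$, the *$k$-edge connected subgraph problem* asks for a lightest spanning subgraph that remains connected after the failure of any $k-1$ edges. It is a basic model of survivable network design. Its feasible solutions are the integer points of

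$$P(G,k)=\{x\in[0,1]^E:\ x(\delta(S))\ge k\ \text{ for all }\emptyset\ne S\subsetneq V\},$$

where $\delta(S)$ is the set of edges with exactly one end in $S$. The graph is *perfectly-$k$EC* if $P(G,k)$ is integral. For such graphs the problem can be solved by linear programming.

The extreme points of $P(G,k)$ can be very complicated [13], so one studies the minimal fractional ones. Let $F(x)=\{e:0<x(e)<1\}$, and let $Q(x)$ be the face of $P(G,k)$ obtained by fixing $y(e)=x(e)$ for all $e\notin F(x)$. A fractional extreme point $x$ has *rank 1* if every extreme point $y$ of $Q(x)$ with $F(y)\subsetneq F(x)$ is integer. It is *critical* if, in addition, none of the reduction operations $\theta'_1,\dots,\theta'_4$ of [4] applies to it.

Mahjoub [11,12] found classes of perfectly-2EC graphs. Fonlupt and Mahjoub [7] introduced the rank and determined the critical extreme points for $k=2$: their fractional edges have value $\frac12$ and form an odd cycle. This gave a characterization of the perfectly-2EC graphs. For even $k$, series–parallel graphs are perfectly-$k$EC [3].

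For general $k$, Didi Biha and Mahjoub [4] obtained necessary conditions for a point to be critical. They proved the odd cycle structure under the assumption that no proper cut is needed to define the point, and deduced sufficient conditions for a graph to be perfectly-$k$EC. A complete characterization was left open. Their reductions were later used in a branch-and-cut algorithm [1]. We know of no characterization for any $k\ge3$.

We give one for all $k$. Call $x\in P(G,k)$ an *odd cycle point* if there are an odd $n\ge3$ and pairwise disjoint node sets $S_1,\dots,S_n$ such that, with indices modulo $n$,

- $F(x)=\{e_1,\dots,e_n\}$, where $x(e_i)=\frac12$ and $e_i$ joins $S_i$ to $S_{i+1}$;
- each $\delta(S_i)$ contains exactly $k-1$ edges of value 1.

Our main result, Theorem 4.2, says that **every extreme point of rank 1 is an odd cycle point**. Hence $G$ is perfectly-$k$EC if and only if $P(G,k)$ has no odd cycle point (Theorem 5.1).

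The statement resembles Lehman's theorem on minimally nonideal matrices [10], which does not apply here because right-hand sides may exceed 1. From [4,7] we take the ideas of raising edges to 1 and of gluing integer solutions along a tight cut. We also use uncrossing [2], counting of edge ends as in [9], and Frank's polymatroid argument for connectivity augmentation [8]. The main new step, Proposition 3.1, makes gluing possible along an arbitrary tight cut.

Section 2 collects facts on tight sets and a lemma on matroids. Section 3 studies integral faces. Section 4 proves the main theorem, Section 5 applies it, and Section 6 contains concluding remarks.

Graphs are finite and loopless, and may have parallel edges. Relative to a point $x\in P(G,k)$ we write $F=F(x)$ and $\partial S=\delta(S)\cap F$. A *terminal* is an end of an edge of $F$. An edge is *inside* $S$ if both its ends are in $S$. A set $S$ is *tight* if $x(\delta(S))=k$; then $x(\partial S)$ is an integer. A *tight cut* is a nonempty set $\partial S$ with $S$ tight, and $S$ and $V\setminus S$ are *shores* of it. Put

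$$D^+(x)=\{v\in\mathbb R^F: v(\partial S)\ge0\text{ for all tight }S\},\qquad D(x)=D^+(x)\cap(-D^+(x)).$$

Thus $D^+(x)$ is the tangent cone of $Q(x)$ at $x$, and $D(x)$ is the direction space of the smallest face $\Phi(x)$ containing $x$. To *raise* an edge is to give it the value 1. The tight sets that survive are those whose cut contains no raised edge. Incidence vectors are written $\chi^X$ and $\chi^e$.

## 2. Tight sets and frames

Two sets $S,T$ *cross* if the four *corners* $S\cap T$, $S\setminus T$, $T\setminus S$, $V\setminus(S\cup T)$ are nonempty. If two tight sets cross, the usual cut identities show that all corners are tight and that no edge of positive value joins opposite corners. Hence

$$\partial S\cap\partial T=\emptyset,\qquad \chi^{\partial S}+\chi^{\partial T}=\chi^{\partial(S\cap T)}+\chi^{\partial(S\cup T)}.\tag{1}$$

In particular, *tight sets whose cuts share an edge of $F$ do not cross*. An *atom* is a maximal set of nodes that no tight set separates.

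**Lemma 2.1.**

(i) *Let $\mathcal W$ be a cross-free family of tight sets, and let $v(\partial W)=0$ for all $W\in\mathcal W$. If $v(\partial S)\ge0$ for every tight $S$ crossing no member of $\mathcal W$, then $v\in D^+(x)$. The same holds with equations and $D(x)$.*

(ii) *The atoms in a tight set $T$ are separated by tight subsets of $T$. Each of them arises from a tight subset of $T$ by removing disjoint tight subsets.*

**Proof.** If $S$ crosses $W\in\mathcal W$, then $S\cap W$ and $S\cup W$ cross fewer members of $\mathcal W$ than $S$ does. So (i) follows from (1) by induction.

For (ii), take a maximal cross-free family $\mathcal W$ of tight sets containing $T$. Suppose a tight set $S$ separates two nodes that $\mathcal W$ does not separate. Then $S$ crosses some $W\in\mathcal W$ containing both nodes, and $S\cap W$ still separates them. By the same induction this is impossible. So the atoms in $T$ are the cells of the laminar family $\{W\in\mathcal W:W\subseteq T\}$. □

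By (ii), an integer vector of $D(x)$ has an even sum on $\partial Y$ whenever $Y$ is a union of atoms.

A *subcut* of a tight set $W$ is a tight cut $\partial S\subsetneq\partial W$ with $S\subseteq W$. By (1) the subcuts form a laminar family. The *lobes* of $W$ are the minimal shores, contained in $W$, of the maximal subcuts. They are pairwise disjoint: if two lobes $S,S'$ crossed, $S\setminus S'$ would be a smaller shore of $\partial S$.

**Definition 2.1.** A *frame* at $x$ is a tight set $R$ together with disjoint tight subsets $S_1,\dots,S_p$ such that $\partial S_j\subseteq\partial R$ and every edge of $F$ inside $R$ is inside some $S_j$. Put $U=R\setminus\bigcup_jS_j$. The *rim* is $A=\partial U$. An edge of $A$ is *covered* if its end in $U$ lies in a tight proper subset of $R$. The frame is *free* if no edge of $A$ is covered.

Two rim edges $a,c$ are *equivalent* if $\chi^a-\chi^c$ is the restriction to $A$ of an integer vector of $D(x)$. The equivalence classes are the *classes* of $A$.

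A frame at $x$ is also a frame at every point of $\Phi(x)$. A set $T$ covering an edge can be taken to be a union of nodes of $U$ and sets $S_j$: replace $T$ by $T\setminus S_j$ whenever these two sets cross.

**Lemma 2.2.** *Let $W$ be tight. Let $S_1,\dots,S_p\subseteq W$ be disjoint shores of subcuts of $W$ such that every subcut lies in $\bigcup_j\partial S_j$. Obtain $x'$ by raising the edges of $F$ that are inside $W$ but inside no $S_j$. If $A=\partial W\setminus\bigcup_j\partial S_j$ is nonempty, then it is the rim of a free frame at $x'$.*

**Proof.** Let $R\subseteq W$ be a minimal tight set with $\partial R=\partial W$. By (1) it contains every $S_j$, so we have a frame at $x'$. Suppose $T\subsetneq R$ covers an edge of $A$, where $T$ is a union of nodes of $U$ and sets $S_j$. Then $\partial T\subseteq\partial W$. As $\partial T$ meets $A$, it is not a subcut. Hence $\partial T=\partial W$, contrary to the choice of $R$. □

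For a matroid $M$ with rank function $\rho$, let $P(M)=\{z\ge0: z(X)\le\rho(X)\text{ for all }X\}$. Call $X$ *saturated* by $z\in P(M)$ if $z(X)=\rho(X)$. The saturated sets are closed under union and intersection.

**Lemma 2.3.** *Let the ground set of $M$ be partitioned into classes. Suppose $z^0\in P(M)$ has only fractional coordinates, saturates no nonempty set, and has a non-integer sum on some class. Then*

$$\Sigma=\{z\in P(M): z(C)=z^0(C)\text{ for every class }C\}$$

*has an extreme point with a fractional element that lies in no saturated set.*

**Proof.** Call a class *non-integer* if its sum is not an integer. For $z\in\Sigma$, a *barrier* is a saturated set that contains, from each class, either all or none of the fractional elements, and contains all those of the non-integer classes. The point $z^0$ has no barrier. Choose a point without a barrier having the fewest fractional elements. Contract its elements of value 1 and delete those of value 0. This replaces $\Sigma$ by a face. We may now assume that no saturated union of classes contains all non-integer classes, and that every point of $\Sigma$ with an integer coordinate has a barrier.

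Let $z$ be an extreme point of $\Sigma$, and $Z\neq\emptyset$ its set of fractional elements. Suppose every element of $Z$ lies in a saturated set. Let $X$ be the smallest saturated set containing $Z$. The set $I$ of elements of value 1 outside $X$ is independent in $M/X$.

We claim that, for some class $C_0$ meeting $X$, the matroid $M/X$ has an independent set $I'$ with one more element than $I$ in $C_0$ and equally many in each other class. Otherwise Rado's theorem [14] places every class meeting $X$ in a union $Y$ of classes with $\rho_{M/X}(Y\setminus X)=|I\cap Y|$. Each $Y\cup X$ is saturated. Their union is a saturated union of classes containing $X$, and hence all non-integer classes, a contradiction.

Take $f\in C_0\cap X$ and put $\theta=z(f)$. By the minimality of $X$, $\theta>0$. Let $z'$ equal $z$ on $X\setminus\{f\}$, zero on $f$, and $(1-\theta)\chi^I+\theta\chi^{I'}$ outside $X$. Then $z'\in P(M|X)\times P(M/X)\subseteq P(M)$, so $z'\in\Sigma$. Thus $z'$ has a barrier $Y$. The set $Y\cap X$ is saturated by $z'$. It is therefore saturated by $z$ and omits $f$. By the minimality of $X$, the set $Z'=Z\setminus Y$ is nonempty.

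Take a maximal chain of subsets of $X$ saturated by $z$ that includes $Y\cap X$, and call its successive differences *layers*. View each element of $Z$ as an edge between its layer and its class. The chain spans the incidence vectors of all saturated subsets of $X$, and $z$ is extreme, so this graph is a forest.

Consider the subforest $Z'$. A layer that meets $Z'$ has all its fractional elements in $Z'$ and has an integer sum, so it is not a leaf. The same holds for a class that meets $Z'\setminus\{f\}$, since $Y$ is a barrier. So only $C_0$ can be a leaf, which is impossible in a nonempty forest. □

## 3. Structural properties

Call $x$ a *midpoint* if $Q(x)$ is integral and $x$ is the middle of a one-dimensional face. Then $x=\frac12$ on $F$, the space $D(x)$ is spanned by a vector $d\in\{\pm1\}^F$, and $x\pm d/2$ are integer points of $\Phi(x)$. Call $x$ *connected* if every union $Y$ of atoms with $\partial Y=\emptyset$ contains all or none of the terminals.

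**Proposition 3.1.** *If $Q(x)$ is integral and $A$ is the rim of a free frame at $x$, then $x(C)$ is an integer for every class $C$ of $A$.*

This applies throughout the relative interior of $\Phi(x)$, so $v(C)=0$ for all $v\in D(x)$. Thus *the restrictions of $D(x)$ to $A$ are exactly the vectors with zero class sums, and the integer ones extend to integer vectors of $D(x)$.*

**Proposition 3.2.** *Let $x$ be a midpoint.*

(a) *The point $x$ is connected.*

(b) *Let $(R;S_1,\dots,S_p)$ be a frame whose rim $A$ has an uncovered edge. Then $A$ can be partitioned into parts on each of which $d$ has sum zero, with the following property. For $a,c$ in the same part there is $h\in\mathbb Z^F$ such that $h|_A=\chi^a-\chi^c$, and $h(\partial T)=0$ for every tight $T\subseteq V\setminus R$ and every tight $T\subseteq R$ with no terminal in $U$.*

We prove both propositions together, by induction on $|F|$.

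**Lemma 3.3.** *If Proposition 3.2 holds whenever $|F|\le n$, then so does Proposition 3.1.*

**Proof.** Take a counterexample with $|F|\le n$ and $\dim\Phi(x)$ minimum. Call a nonempty proper subset of $R$ *admissible* if it is a union of nodes of $U$ and sets $S_j$. For $y\in\Phi(x)$ put $z^y=\mathbf 1-y|_A$. For admissible $T$ we have $y(\delta(T))=c(T)-z^y(A\cap\delta(T))$, where $c(T)$ is an integer independent of $y$. Also $z^y(A)$ does not depend on $y$. Let

$$\Pi=\{z\in[0,1]^A:\ c(T)-z(A\cap\delta(T))\ge k\text{ for all admissible }T\}.$$

**Claim 1.** *$\Pi=P(M)$ for some matroid $M$.*

**Proof.** We follow Frank [8]. Fix $b\ge0$, and let $z$ be maximal in $\Pi$ subject to $z\le b$. Give the edges of $A$ the weights $1-z$ and the other edges the weights $x$. Every $g\in A$ with $z(g)<\min\{1,b(g)\}$ has an end in an admissible set whose cut has weight $k$. Cover these ends by such sets, of minimum total size.

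Suppose two of the sets, $T$ and $T'$, intersect. If $T\cup T'\ne R$, submodularity lets us replace them by $T\cup T'$. If $T\cup T'=R$, the cut identity for differences shows that $T\setminus T'$ and $T'\setminus T$ have cuts of weight $k$, and that no edge of positive weight joins $T\cap T'$ to $V\setminus R$. Then we can replace them by these differences. So the sets are disjoint.

Therefore $z(A)$ is the sum of the numbers $c(T)-k$ over these sets and of $\min\{1,b(g)\}$ over the remaining edges. This sum bounds $z'(A)$ for all $z'\in\Pi$ with $z'\le b$, and it is an integer when $b$ is. So $\Pi$ is an integral polymatroid in the unit cube, that is, a matroid polytope [6]. □

A fractional edge of $A$ is covered at $y$ exactly when its coordinate in $z^y$ cannot be increased, that is, when it lies in a saturated set. So Lemma 2.3 applies to $z^0=z^x$ and the classes of $A$. Let $\Sigma$ be as in that lemma.

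**Claim 2.** *Every $z\in\Sigma$ equals $z^y$ for some $y\in\Phi(x)$.*

**Proof.** By the definition of the classes, some $v\in D(x)$ restricts to $z^0-z$. Suppose that $x+\lambda v$ lies on the relative boundary of $\Phi(x)$ for some $0<\lambda<1$. Its image $(1-\lambda)z^0+\lambda z$ has only fractional coordinates and saturates no nonempty set. So the frame is free at this point, with the same rim. Its classes refine those at $x$, so one of them has a non-integer sum. This is a smaller counterexample. Hence $x+v\in\Phi(x)$. □

Let $z^*$ be the extreme point given by Lemma 2.3, and write $z^*=z^{x^*}$. Take an extreme point $y$ of $\Phi(x^*)$. Then $z^y$ is the incidence vector of an independent set of size $z^*(A)$. Its span cannot contain the support of $z^*$, for then it would be saturated by $z^*$. So some $g$ outside this span has $x^*(g)<1=y(g)$, and some neighbour $y'$ of $y$ in $\Phi(x^*)$ has $y'(g)=0$.

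Let $m=(y+y')/2$. The support of $z^m$ has rank greater than $z^m(A)$. Hence some fractional element lies in no saturated set, and Proposition 3.2(b) applies at $m$. The frame is free at $x$, so by Lemma 2.1(i), applied to $\{R\}$, the resulting vectors $h$ belong to $D(x)$. Thus each part lies in a class, and $y'-y$ has sum zero on every class. But $y'-y$ belongs to $D(x^*)$ and is nonzero on $A$. This contradicts the extremality of $z^*$. □

For the rest of this section, $x$ is a midpoint, and both propositions hold for points with fewer fractional edges.

**Lemma 3.4.** *The point $x$ is connected.*

**Proof.** If no tight set has an edge of $F$ inside it, then $\partial S=F$ for every tight $S$. By (1) all tight sets split the terminals in the same way, and the assertion follows.

Otherwise let $W$ be a minimal tight set with an edge of $F$ inside it, and let $I$ be the set of all such edges. Apply Lemma 2.2 to the lobes $S_j$ of $W$. This gives $A$ and the point $x'$ in which $I$ is raised. Put $U=W\setminus\bigcup S_j$.

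Suppose a union $Y$ of atoms with $\partial Y=\emptyset$ splits $F$ into nonempty sets $F_1$, inside $Y$, and $F_2$. We may assume that $I$ meets $F_1$. Let $d^1$ equal $d$ on $F_1$ and zero on $F_2$. A tight set $T\subsetneq W$ has no edge of $F$ inside it, so by Lemma 2.1(ii), $d$ has sum zero on the cut of each atom in $T$. Hence $d^1(\partial T)=0$.

By Lemma 2.1(ii), $Y\setminus U$ is a union of atoms of $x'$. Its cut at $x'$ is $A\cap F_1$. By parity, no class of $A$ meets both $F_1$ and $F_2$. Since $d$ has zero class sums, so does $d^1$. Thus some $h\in D(x')$ agrees with $d^1$ on $A$. Let $v$ equal $d^1$ on $I$ and $h$ elsewhere.

Consider a tight set $T$ crossing neither $W$ nor any $S_j$. If $\partial T\cap I=\emptyset$, then $v(\partial T)=h(\partial T)=0$. Otherwise we may take $T\subsetneq W$. Then $\partial T$ consists of some of the cuts $\partial S_j$ and of edges in $I\cup A$, so $v(\partial T)=d^1(\partial T)=0$. By Lemma 2.1(i), $v\in D(x)$. Hence $v=d$, and $I\cup A\subseteq F_1$.

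Now $Y\cup U$ is a union of atoms of $x'$ with empty cut at $x'$. The restriction of $d$ lies in $D(x')$, so some one-dimensional face of $\Phi(x')$ has a direction $h'$ that is nonzero on $F_2$. Its midpoint is connected by induction, so $h'$ is supported on $F_2$. The argument of the preceding paragraph, with $0$ in place of $d^1$, gives $h'\in D(x)$. This is impossible, since $h'$ vanishes on $I$. □

A tight cut is *primitive* if it is not a disjoint union of two or more tight cuts. Choose one complementary pair of shores for each primitive cut, so that $\sum|S|\,|V\setminus S|$ is minimum. Call the chosen shores *basic*. The inequalities $v(\partial N)\ge0$, for $N$ basic, define $D^+(x)$.

**Lemma 3.5.**

(i) *If two basic sets cross, the cut of each has an edge inside each shore of the other.*

(ii) *Let $T$ be tight with $\partial T\ne\emptyset$. There are disjoint basic sets $N_1,\dots,N_l$, all in $T$ or all in $V\setminus T$, that contain all terminals of that side and whose cuts partition $\partial T$.*

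(iii) *If, in addition, $T$ lies in a basic set $W$, then each $N_i$ or its complement lies in $W$.*

**Proof.** (i) Number the corners $U_1,\dots,U_4$ cyclically, and let $B_{ij}$ be the set of edges of $F$ between $U_i$ and $U_j$. The two cuts are $B_{12}\cup B_{34}$ and $B_{14}\cup B_{23}$. Suppose $B_{12}=\emptyset$. Then $\partial U_1=B_{14}$ and $\partial U_2=B_{23}$, so one of these sets is empty by primitivity. Two opposite corners are now shores of the two cuts. Choosing them decreases $\sum|S|\,|V\setminus S|$, a contradiction.

(ii) Partition $\partial T$ into primitive cuts $\partial N_i$. By (1), each basic shore $N_i$ can be taken in $T$ or in $V\setminus T$. The symmetric difference $Y$ of $T,N_1,\dots,N_l$ is a union of atoms with $\partial Y=\emptyset$. Complementing $T$ if necessary, Lemma 3.4 lets us assume that $Y$ contains no terminal.

If some $N_i$ were in $V\setminus T$, the end in $N_i$ of an edge of $\partial N_i$ would belong to $Y$. So all $N_i$ lie in $T$, and they contain all its terminals. They do not cross, by (i), and are not nested, since their cuts are disjoint parts of $\partial T$.

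(iii) We may assume the $N_i$ lie in $V\setminus T$. By (i) none crosses $W$. If the assertion fails, some $N_i$ is a proper subset of $V\setminus W$. Then the sets $N_j\subseteq V\setminus W$ contain all terminals of $V\setminus W$, and their cuts partition $\partial W$. By primitivity $\partial N_i=\partial W$, so $N_i=V\setminus W$, a contradiction. □

So, within a basic set $W$, the constraints of the tight subsets follow from those of the basic subsets. Moreover, terminals of $W$ in different atoms are separated by a basic subset of $W$.

A *pendant set* of a tight set $Z$ is a basic set $N\subsetneq Z$ with $\partial N\subseteq\partial Z$. If $Z$ is basic, some edge of $\partial Z$ lies in the cut of no pendant set, because these cuts are laminar and $\partial Z$ is primitive.

For basic $W$, consider the graph whose nodes are the atoms in $W$ that contain terminals and whose edges are the edges of $F$ inside $W$. Its components, viewed as node sets, are the *pieces* of $W$. By Lemma 3.4 their cuts are nonempty, and they partition $\partial W$.

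**Definition 3.1.** A basic set $W$ is *regular* if the following hold.

(R1) For each piece $K$, the vector $\chi^{\partial K}$ is in the span of the cuts of the basic subsets of $W$.

(R2) For each piece $K$ and $a,c\in\partial K$, some integer vector supported on the edges meeting $K$ restricts to $\chi^a-\chi^c$ on $\partial W$ and has sum zero on the cut of every basic subset of $W$.

(R3) There are a piece $K_0$ (the *outlet*) lying in no pendant set of $W$, a family $\mathcal T$ of basic subsets of $W$, and a vector $t$ supported on the edges meeting $K_0$, such that:

- the cuts of $\mathcal T$ span $\chi^{\partial K}$ for every piece $K\ne K_0$;
- $t(\partial W)=1$, and $t(\partial N)\ge0$ for all basic $N\subseteq W$, with equality for $N\in\mathcal T$.

Suppose a vector on $\partial W$ has sum $\sigma\ge0$ on $\partial K_0$ and sum zero on the cuts of the other pieces. By (R2) and (R3) it can be *extended* into $W$, piece by piece. The extension is nonnegative on the cuts of all basic subsets and zero on those of $\mathcal T$. If $\sigma=0$, it is zero on all of them.

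**Lemma 3.6.** *Let $Z_0,\dots,Z_l$ be disjoint tight sets containing all terminals. Suppose $Z_1$ is regular and its outlet satisfies $|\partial K_0|=2$. Let $J$ be the set of edges of $F$ inside no $Z_i$.*

(i) *No $v\in D^+(x)$ has $v(\partial Z_1)>0$ and sum zero on the cuts of $\mathcal T$ and of all other $Z_i$.*

(ii) *Suppose every primitive cut consisting of edges of $J$ and edges inside $Z_1$ has a basic shore in some $Z_i$. Then there is a map $\pi$ from the terminals to $\{\pm1\}$ that is constant on atoms, opposite at the ends of each edge of $J$, and equal at the ends of each other edge of $F$. Moreover $\pi=1$ on $K_0$, and on each $Z_i$ with $i\ne1$,*

$$\pi=\mu_i+\sum_N\lambda_N\chi^N,\qquad\lambda_N\ge0,\tag{2}$$

*where $N$ ranges over the pendant sets of $Z_i$.*

By connectedness, the first three properties determine $\pi$ up to sign.

**Proof.** (i) For small $\varepsilon>0$, the point $x+\varepsilon v$ is a convex combination of integer points $y\in Q(x)$ at which the members of $\mathcal T$ and the sets $Z_i$, $i\ne1$, are tight. By (R3),

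$$(y-x)(\partial Z_1)=y(\partial K_0)-1\in\{-1,0,1\}.$$

The sum $\sum_iy(\partial Z_i)$ is even. So is the corresponding sum for $x+d/2$, at which all $Z_i$ are tight. Hence $(y-x)(\partial Z_1)$ is even, and so it is zero. Thus $v(\partial Z_1)=0$.

(ii) Consider the vectors $u\in\mathbb R^J$ with sum zero on the cuts of the pieces $K\ne K_0$ of $Z_1$ and of the sets $Z_i$, $i\ne1$, and nonnegative on the cuts of the pendant sets of these $Z_i$. Suppose one has $u(\partial K_0)>0$. Extend it into $Z_1$, and give a large value to the edges inside the other $Z_i$. By hypothesis the result lies in $D^+(x)$, contrary to (i). So Farkas' lemma gives

$$\chi^{\partial K_0}+\sum_{K\ne K_0}\pi_K\chi^{\partial K}+\sum_{i\ne1}\Big(\mu_i\chi^{\partial Z_i}+\sum_N\lambda_N\chi^{\partial N}\Big)=0,\qquad\lambda_N\ge0.$$

Define $\pi$ to be $1$ on $K_0$, $\pi_K$ on $K$, and by (2) elsewhere. The identity says that $\pi$ is opposite at the ends of each edge of $J$. By connectedness $|\pi|=1$. □

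**Lemma 3.7.** *Every basic set is regular and crosses no basic set.*

**Proof.** Let $W$ be a minimal counterexample. Its maximal basic proper subsets $W_1,\dots,W_m$, called *children*, are disjoint and regular. Put $W_0=V\setminus W$ and $W_*=W\setminus\bigcup_{i\ge1}W_i$. The terminals of $W_*$ lie in a single atom. Let $J$ be the set of edges of $F$ inside none of $W_0,\dots,W_m$.

Suppose first that no edge of $J$ is inside $W$. By primitivity $W_*$ contains terminals. The pieces of $W$ are their atom and the pieces of the children. Take this atom as outlet, all basic proper subsets as $\mathcal T$, and $t=\chi^a$ for some $a\in\partial W_*$. Then $W$ is regular. If a basic set crossed $W$, each child would lie on one side of it, and Lemma 3.5(i) would give an edge of $J$ inside $W$. So $W$ is not a counterexample.

Hence some edge of $J$ is inside $W$. Let $S_1,\dots,S_p$ be the maximal pendant sets of $W$. By Lemma 3.5(iii), Lemma 2.2 applies to them. It gives a rim $A$ and a point $x'$ with fewer fractional edges. Call a piece of a child *active* if it lies in no $S_j$. The other pieces of the children are pieces of $W$.

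Let $J'=J\setminus\bigcup_j\partial S_j$, and consider the following system in $u\in\mathbb R^{J'}$:

$$u(\partial K)=0\quad(K\text{ active}),\qquad u(C)=0\quad(C\text{ a class of }A\text{ at }x').\tag{3}$$

By (R1) and Proposition 3.1, $d$ satisfies (3). Conversely, a solution $u$ *lifts* to $D(x)$. To see this, choose $h\in D(x')$ agreeing with $u$ on $A$, extend $u$ into the active pieces, and use $h$ on all remaining edges. The result has sum zero on the cuts of the tight subsets of $W_0$ and of the basic subsets of $W$. So it lies in $D(x)$, by Lemmas 2.1(i) and 3.5(iii). Thus the solution space of (3) has dimension one.

Let $s$ be the number of edge ends that $F$ has in $W_*$. No edge has both ends there, as its unit vector would solve (3). If $s=0$, an edge of $J$ joins two children, say $W_1$ and $W_2$. These are not pendant sets of $W$, so their outlets are active by (R3).

**Claim 1.** *Every equation of (3) has exactly two variables, and $s\in\{0,2\}$.*

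**Proof.** Every equation has a positive even number of variables, because $d$ is a solution. There are at least $|J'|-1$ equations, and the variables have $2|J'|-s$ occurrences in total. So the claim holds unless $s=0$, the equations are independent, one has four variables, and the others have two.

In that case we may assume that the outlet $K_0$ of $W_1$ has $|\partial K_0|=2$. Solve (3) with its equation replaced by $u(\partial K_0)=1$, and lift as above. The result lies in $D^+(x)$ and contradicts Lemma 3.6(i) for $W_0,\dots,W_m$. □

**Claim 2.** *There is a map $\pi$ from the terminals outside $W_*$ to $\{\pm1\}$ that equals $-1$ on $W_0$, is constant on the pieces of the children, and is opposite at the ends of each edge of $J$ not meeting $W_*$. If $s=0$, we may assume that $\pi=1$ on the outlet of $W_1$ and $\pi=-1$ on that of $W_2$.*

**Proof.** By Lemma 3.5(i), a primitive cut with no edge inside $W_0$ has a basic shore in some $W_i$.

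*Case 1: $s=0$.* Lemma 3.6(ii) applies with $W_1$ or $W_2$ as the regular set. It gives maps $\pi^1$ and $\pi^2=\pm\pi^1$. By (2) and (R3), $\pi^2$ attains its minimum over $W_1$ on the outlet, and likewise $\pi^1$ over $W_2$. If $\pi^1=\pi^2$, both maps therefore equal 1 on $W_1\cup W_2$. This is impossible, since an edge of $J$ joins these sets. So $\pi^2=-\pi^1$.

Some edge of $\partial W$ lies in the cut of no pendant set of $W_0$. By (2), its end in $W_0$ minimizes both maps over $W_0$. Hence they are constant there. Exchanging the indices if necessary, take $\pi=\pi^1$.

*Case 2: $s=2$.* Let $e,f$ be the edges meeting $W_*$, and put $\ell(u)=d(e)u(e)-d(f)u(f)$. If all $W_i$ are tight at an integer point $y\in Q(x)$, summing their equations fixes the parity of $y(e)+y(f)$. Comparison with $x+d/2$ gives $\ell(y-x)=0$.

Let $u\in\mathbb R^J$ have sum zero on each $\partial W_i$ and be nonnegative on the cuts of their pendant sets. Giving a large value to all other edges puts it in $D^+(x)$. As $Q(x)$ is integral, $\ell(u)=0$.

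Farkas' lemma, applied to $\ell$ and $-\ell$, gives maps $\pi^+$ and $\pi^-$ of the form (2) on every $W_i$. They are opposite across the edges of $J\setminus\{e,f\}$, and take the values $\pm d(e)$ at the end of $e$ outside $W_*$. The graph that $F$ forms on the atoms containing terminals is connected, and its degrees are even because $d\in D(x)$. So it stays connected when the atom of degree two in $W_*$ is deleted. Hence $\pi^-=-\pi^+$, with values $\pm1$. As in Case 1, both maps are constant on $W_0$, and one of them is the required $\pi$. □

**Claim 3.** *The set $W$ is regular.*

**Proof.** The pieces inside the $S_j$ satisfy (R1) and (R2) by induction. By Claim 1, every other piece of $W$ is a path. Its nodes are active pieces of children and possibly the atom in $W_*$, and it has an edge of $A$ attached at each end.

On a path avoiding $W_*$, the values of $\pi$ alternate and equal 1 at both extreme nodes. So the path has an odd number of nodes. The alternating sum of their cuts gives (R1). Alternating values $\pm1$ on the edges of the path, extended into its nodes, give (R2).

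For the path through $W_*$, obtain (R1) by subtracting the cuts of the other pieces from $\chi^{\partial W}$. For (R2), alternate along its two halves, starting with $+1$ and $-1$.

It remains to prove (R3). If $s=2$, take the path through $W_*$ as outlet and all basic proper subsets of $W$ as $\mathcal T$. Let $t$ alternate along one half of the path, starting with $+1$ on its edge in $A$, and extend it into the children.

If $s=0$, take as outlet the path containing the outlet $K_0$ of $W_1$. Let $\mathcal T$ consist of the family for $W_1$ and all basic subsets of the other children. Its cuts span those of all pieces of children other than $K_0$, hence those of all other pieces of $W$. Alternate along the path from an end edge, with value $+1$, until $K_0$ is reached. The last value is $+1$, since $\pi=1$ on $K_0$. Extending into the children gives $t$. □

It follows that some basic set $X$ crosses $W$. Put

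$$U_1=W\setminus X,\quad U_2=W\cap X,\quad U_3=X\setminus W,\quad U_4=V\setminus(W\cup X).$$

Define $B_{ij}$ as in Lemma 3.5. The sets $B_{12},B_{23},B_{34},B_{14}$ are nonempty, and every child lies in $U_1$ or $U_2$.

**Claim 4.** *We have $s=0$, and no edge of $F$ joins two children in the same $U_i$.*

**Proof.** By symmetry it suffices to treat $U_1$. Apply Lemma 3.5(ii) to it. If the resulting sets lie in $U_1$, each lies in a child. They contain all terminals of $U_1$ and no edge of $F$ joins two of them, as required.

Otherwise one of them, $N$, contains both ends of an edge of $B_{23}$. By Lemma 3.5(i), $N$ crosses neither $W$ nor $X$. As it avoids $U_1$, it must contain $V\setminus W$, and then $X$. So $N=V\setminus U_1$, and $U_1$ is itself a child. □

The paths of Claim 3 thus alternate between $U_1$ and $U_2$. Each piece of $W$ therefore has its cut in $B_{14}$ (*first type*) or in $B_{23}$ (*second type*). Complementing $X$ if necessary, assume $W_1\subseteq U_1$ and $W_2\subseteq U_2$. By Claim 2, both their outlets lie in pieces of the first type.

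We now apply Lemma 3.6(ii) to $W_1$, the other children in $U_1$, and the sets $X$ and $U_4$. To check its hypothesis, let $T$ be basic, with $\partial T$ consisting of edges of $B_{12}\cup B_{34}\cup B_{14}$ and edges inside $W_1$. If an edge of the latter kind occurs, $T$ or its complement lies in $W_1$. In any case $T$ does not cross $X$, so the only remaining difficulty is a set $T\subsetneq U_1\cup U_4$ meeting both $U_1$ and $U_4$. Such a set crosses $W$, so $\partial T$ meets both $B_{12}$ and $B_{34}$. It also crosses $U_1$ or $U_4$, contrary to (1).

By uniqueness, the resulting map $\pi'$ is as follows:

- on pieces of the first type, $+1$ in $U_1$ and $-1$ in $U_2$;
- on pieces of the second type, $-1$ in $U_1$ and $+1$ in $U_2$;
- $+1$ on $U_3$ and $-1$ on $U_4$.

It equals $-1$ on the outlet of $W_2$, so its minimum over $X$ is $-1$. Let $g\in\partial X$ lie in the cut of no pendant set of $X$, and let $w$ be its end in $X$. By (2), $\pi'(w)=-1$. Hence $w$ lies in a child $W'\subseteq U_2$.

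As $W'$ is not a pendant set of $X$, its cut contains an edge of $B_{23}$. The end of this edge in $U_3$ has value $+1$, so by (2) it lies in a pendant set $N$ of $X$. Then $N$ contains both ends of the edge. Since $N$ does not cross $W'$, it contains $W'$. Thus $g\in\partial N$, a contradiction. □

**Proof of Proposition 3.2.** Part (a) is Lemma 3.4. For (b), let $g\in A$ be uncovered. We first construct a family $\mathcal N$ of disjoint basic sets containing exactly the terminals outside $U$. Each member $N$ will lie on one side of $R$ and satisfy $\partial N\subseteq\partial R$.

Apply Lemma 3.5(ii) to $R$. If the resulting sets lie in $V\setminus R$, put them in $\mathcal N$. Otherwise the one containing an end of $g$ is $R$ itself, and we put $V\setminus R$ in $\mathcal N$.

Next apply the lemma to each $S_j$ with $\partial S_j\ne\emptyset$. The other $S_j$ have no terminals, by connectedness. If the resulting sets lie in $S_j$, put them in $\mathcal N$. Otherwise let $N$ be the one containing the end of $g$ in $U$. Its cut shares an edge with $\partial R$, so (1) gives $N\supseteq V\setminus R$. All edges of $\partial S_j$ leave $R$, so $N$ is the only resulting set. Then $V\setminus N\subseteq R$ has the same terminals as $S_j$, and we put it in $\mathcal N$. The members are disjoint because basic sets do not cross.

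Form a bipartite graph on the pieces of the members of $\mathcal N$, with edge set $\partial R\setminus A$. Attach each edge of $A$ to its piece outside $R$. Partition $A$ according to the components of this graph. By (R1), $d$ has sum zero on the cut of each piece, and hence on each part.

For $a,c$ in the same part, put alternating values $\pm1$ along a path from $a$ to $c$, and extend by (R2). This gives an integer vector $h$ with $h|_A=\chi^a-\chi^c$ and sum zero on the cut of every tight subset of a member of $\mathcal N$.

Let $T$ be as in (b). If $T$ crosses $N\in\mathcal N$, then $h(\partial T)=h(\partial(T\cup N))$ by (1). The set $T\cup N$ is of the same kind as $T$ and crosses fewer members. If $T$ crosses no member, it lies in one, or $\partial T$ is a disjoint union of cuts of members. Hence $h(\partial T)=0$. □

Together with Lemma 3.3, this completes the induction.

## 4. Critical extreme points

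If $x$ has rank 1, then $Q(x')$ is integral for every $x'\in Q(x)$ with fewer fractional edges. Call a node set *independent* if no edge of $F$ is inside it.

**Lemma 4.1.** *If $x$ has rank 1, then every tight set or its complement is independent.*

**Proof.** Otherwise choose complementary tight sets $W^1,W^2$, neither independent, with $B=\partial W^1$ of minimum size. By minimality their lobes are independent. Obtain $x^i$ by raising all edges of $F$ inside $W^i$, and let $A_i$ be the rim given by Lemma 2.2 for the lobes of $W^i$.

From each subcut of $W^i$ remove the smaller subcuts that it contains. The resulting sets, together with the classes of $A_i$ at $x^i$, partition $B$. By Proposition 3.1, $x$ has an integer sum on every part. The incidence matrix of these two partitions of $B$ is totally unimodular. So some $w\in\mathbb Z^B$ has the same sums as $x$ on all parts of both.

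An extreme point of $\Phi(x^i)$ is integer and has the same class sums as $x$ on $A_i$. Adding a suitable integer vector of $D(x^i)$ gives an integer vector $y^i$ with $y^i-x^i\in D(x^i)$ and $y^i=w$ on $A_i$. Define $y\in\mathbb Z^F$ by

$$y=\begin{cases}y^2&\text{inside }W^1,\\ y^1&\text{inside }W^2,\\ y^1+y^2-w&\text{on }B.\end{cases}$$

Let $S\subseteq W^1$ be tight. It is tight at $x^2$, so

$$y(\partial S)=x(\partial S)+(y^1-w)(\partial S\cap B).$$

The vector $y^1-w$ vanishes on $A_1$ and has sum zero on every subcut of $W^1$. For a lobe $L$ of $W^1$, the set $\partial S\cap\partial L$ is empty or a subcut, by (1) and the independence of $L$. Hence $y(\partial S)=x(\partial S)$. The same holds for tight $S\subseteq W^2$.

By Lemma 2.1(i), the nonzero vector $y-x|_F$ belongs to $D(x)$. This is impossible at an extreme point. □

**Theorem 4.2.** *For every graph $G$ and every $k\ge1$, each extreme point $x$ of $P(G,k)$ of rank 1 is an odd cycle point. Moreover, $x$ is the only fractional extreme point of $Q(x)$, and every tight cut is a disjoint union of pairs $\{e_{i-1},e_i\}$.*

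**Proof.** Two independent tight sets with a common terminal have a common edge in their cuts, and so are nested. Thus the nonempty terminal sets of the independent tight sets form a laminar family. From each member remove the smaller members that it contains, and call the nonempty remainders *cells*.

By Lemma 4.1, $x$ is determined by its sums on the cuts of the cells, which are integers. So there are at least $|F|$ cells. Each cell meets at least two edges of $F$, and each edge meets at most two cells. Equality therefore holds throughout, and $F$ forms disjoint cycles on the cells. The system is nonsingular, so the cycles are odd and $x=\frac12$ on $F$.

Any other fractional extreme point of $Q(x)$ would have the same fractional edges and rank 1, and would thus equal $x$. So all neighbours of $x$ in $Q(x)$ are integer. Hence *every extreme ray of $D^+(x)$ is nonzero on all of $F$*.

Call a member of the laminar family *proper* if it gives a cell. Every member is a disjoint union of proper ones. So $D^+(x)$ is the simplicial cone defined by the $|F|$ proper members. The ray belonging to a proper member $S$ has sum $1$ on the cut of the cell of $S$. It has sum $-1$ on the cut of the cell of the next larger proper member, if there is one, and sum $0$ on the cuts of all other cells.

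For maximal $S$ this ray is supported on one cycle, so there is only one cycle. For non-maximal $S$ it alternates along the path of even length between the two cells and vanishes on the rest of the cycle. This is impossible. Hence all proper members are maximal, and each cell is the terminal set of a tight set.

Choose these tight sets $S_1,\dots,S_n$ minimal. They are disjoint, for if $S_i$ and $S_j$ crossed, $S_i\setminus S_j$ would be a smaller choice. Each $\delta(S_i)$ has two edges of value $\frac12$, and so has $k-1$ edges of value 1. Finally, the terminals of an independent tight set form a union of cells, which gives the last assertion. □

**Corollary 4.3.** *The fractional edges of a critical extreme point of $P(G,k)$ have value $\frac12$ and form an odd cycle of $G$ whose nodes have degree $k+1$. The point is determined by trivial and degree constraints.*

**Proof.** Operation $\theta'_1$ deletes edges of value 0, so there are none. Thus $|\delta(S_i)|=k+1$, and every edge inside $S_i$ has value 1. If $|S_i|\ge2$, then $S_i$, being tight, induces a $\lceil k/2\rceil$-edge connected graph [4, Lemma 4.3]. These are the conditions under which $\theta'_4$ contracts $S_i$. So every $S_i$ is a single node. □

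Thus the assumption of [4, Lemma 4.1] holds at every critical extreme point.

## 5. Perfectly-$k$EC graphs

**Theorem 5.1.** *For every graph $G$ and every $k\ge1$, the following are equivalent:*

(i) *$G$ is perfectly-$k$EC;*

(ii) *every half-integral extreme point of $P(G,k)$ is integer;*

(iii) *$P(G,k)$ has no odd cycle point.*

**Proof.** Clearly (i) implies (ii). An odd cycle point is extreme, because the equations $x(e_{i-1})+x(e_i)=1$ have a unique solution. So (ii) implies (iii). If (i) fails, a fractional extreme point with the fewest fractional edges has rank 1, and Theorem 4.2 applies. □

For $k\ge2$, Theorems 4.4 and 4.5 of [4] show that a simple bipartite graph is perfectly-$k$EC if it has at most $4k-1$ nodes, or a side with at most $k+1$ nodes. The next theorem contains both statements.

**Theorem 5.2.** *A simple bipartite graph with sides $V_1,V_2$ and $|V_1|\le2k-1$ is perfectly-$k$EC. For every $k$, this can fail when $|V_1|=|V_2|=2k$.*

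**Proof.** Suppose $x$ is an odd cycle point. As $n$ is odd, in some $S_i$ the ends of $e_{i-1}$ and $e_i$ lie on different sides. One of $S_i$ and its complement, say $S$, has $a\le k-1$ nodes in $V_1$. Let it have $b$ nodes in $V_2$. Write $k=x(\delta(S))=\alpha+\beta$, where $\alpha$ and $\beta$ come from the edges leaving $S\cap V_1$ and $S\cap V_2$. Neither is an integer. Since the graph is simple, the degree constraints give

$$\alpha>\max\{0,a(k-b)\},\qquad\beta>b(k-a).$$

These two bounds add up to at least $k$. This is clear if $ab=0$ or $b\ge k$. Otherwise $k\ge2$, and they add up to at least $(a+k-b-1)+(b+k-a-1)=2k-2$. We have a contradiction.

For the second assertion, take two copies $H,H'$ of $K_{k,k}$ and an edge $u'w'$ of $H'$. Respecting the bipartition, add edges $uu'$ and $ww'$ with $u,w$ in $H$, and $k-1$ further edges between the copies avoiding $u'$ and $w'$. Give $uu'$, $u'w'$, $w'w$ the value $\frac12$ and all other edges the value 1.

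A cut that splits $H$ has value at least $k$, and so does the cut between the copies. A cut that splits only $H'$ has at least $k$ edges in $H'$; if it contains $u'w'$, it also contains $uu'$ or $ww'$. So we have an odd cycle point, with sets $V(H)$, $\{u'\}$ and $\{w'\}$. □

## 6. Concluding remarks

For every $k$, the minimal fractional extreme points of $P(G,k)$ are odd cycle points, and excluding them characterizes the perfectly-$k$EC graphs. For $k=2$, Fonlupt and Mahjoub [7] also describe the subgraph formed by the edges of value 1 at a critical point. We have not attempted such a description for larger $k$.

An odd cycle point can be verified by one minimum cut computation. A polynomial test for its existence is unlikely: for fixed $k\ge2$, recognizing perfectly-$k$EC multigraphs is coNP-complete. Indeed, Ding, Feng and Zang [5] proved that it is coNP-complete to decide, for a graph $H$, whether $\{x\ge0: x(\delta_H(v))\ge1\text{ for all }v\}$ is integral. Adding the bounds $x\le1$ does not change the answer.

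Construct $G$ from $H$ by adding a node $h$ and, for each node $v$ of $H$, $k-1$ further nodes. Join each of these to $v$ by one edge and to $h$ by $k-1$ parallel edges. The degree constraints force all new edges to have value 1. The remaining cut constraints then reduce to $x(\delta_H(v))\ge1$, so $G$ is perfectly-$k$EC exactly when the polyhedron of $H$ is integral. It would be interesting to know whether odd cycle points can be detected efficiently in planar graphs.

## References

[1] F. Bendali, I. Diarrassouba, M. Didi Biha, A.R. Mahjoub, J. Mailfert, A branch-and-cut algorithm for the $k$-edge connected subgraph problem, Networks 55 (2010) 13–32.

[2] G. Cornuéjols, J. Fonlupt, D. Naddef, The traveling salesman problem on a graph and some related integer polyhedra, Math. Programming 33 (1985) 1–27.

[3] M. Didi Biha, A.R. Mahjoub, $k$-edge connected polyhedra on series–parallel graphs, Oper. Res. Lett. 19 (1996) 71–78.

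[4] M. Didi Biha, A.R. Mahjoub, The $k$-edge connected subgraph problem I: Polytopes and critical extreme points, Linear Algebra Appl. 381 (2004) 117–139.

[5] G. Ding, L. Feng, W. Zang, The complexity of recognizing linear systems with certain integrality properties, Math. Programming 114 (2008) 321–334.

[6] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications, Gordon and Breach, 1970, pp. 69–87.

[7] J. Fonlupt, A.R. Mahjoub, Critical extreme points of the 2-edge connected spanning subgraph polytope, Math. Programming 105 (2006) 289–310.

[8] A. Frank, Augmenting graphs to meet edge-connectivity requirements, SIAM J. Discrete Math. 5 (1992) 25–53.

[9] K. Jain, A factor 2 approximation algorithm for the generalized Steiner network problem, Combinatorica 21 (2001) 39–60.

[10] A. Lehman, The width-length inequality and degenerate projective planes, in: Polyhedral Combinatorics, DIMACS Series 1, AMS, 1990, pp. 101–105.

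[11] A.R. Mahjoub, Two-edge connected spanning subgraphs and polyhedra, Math. Programming 64 (1994) 199–208.

[12] A.R. Mahjoub, On perfectly two-edge connected graphs, Discrete Math. 170 (1997) 153–172.

[13] D. Pritchard, $k$-Edge-connectivity: approximation and LP relaxation, arXiv:1004.1917.

[14] R. Rado, A theorem on independence relations, Quart. J. Math. Oxford 13 (1942) 83–89.
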